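# COLORING ONE EDGE OF A BALANCED HYPERGRAPH

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Abstract
Introduction
Background
Shadows
Counting Extensions
Conclusion
References

## Abstract

This paper determines which colorings of one edge of a balanced hypergraph extend to bicolorings of the whole hypergraph. They are exactly the bicolorings of another balanced hypergraph, whose vertices are the vertices of that edge. A polynomial algorithm for finding this hypergraph is presented.

The extensions are also counted. With any number of colors, splitting a color class on the edge never decreases their number. This gives a product lower bound on the number of colorings of a balanced hypergraph, and the bound, required of all partial subhypergraphs, characterizes balancedness.

## Introduction

Let $A$ be a zero-one matrix with at least two ones in every row, let $e$ be a vector of ones, and consider the system

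$$\text{(BC)}\qquad e\le Ax\le Ae-e,\qquad x_j\in\{0,1\}.$$

Regard the columns of $A$ as vertices and the rows as edges. A solution of BC is then a bicoloring: it colors the vertices red and blue so that every edge receives both colors. Berge [3] showed that BC has a solution whenever $A$ is balanced.

Carducci [6] studied the $i$-join, which composes two balanced hypergraphs along an edge of size $i$ in each. Her Theorem 4 assumes that the two hypergraphs have bicolorings which give opposite colors to corresponding vertices. This hypothesis suggests a question about a single balanced hypergraph.

*Which colorings of an edge extend to bicolorings, and in how many ways?*

The rest of the hypergraph may be arbitrarily large, so one might expect it to impose very complicated conditions on the edge. It does not. For an edge $T$ with $k$ vertices in a balanced hypergraph, we prove the following.

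1. The colorings of $T$ which extend are the bicolorings of a balanced hypergraph on $T$ with at most $k^2/4$ edges. We call it the shadow. Every family of colorings of $T$ which has this form and omits the constant colorings does occur (Theorem 2 and Corollary 1).
2. The number of extensions is a log-submodular function of the red part of $T$ (Theorem 3).
3. With $q\ge2$ colors, the number of extensions does not decrease when the partition of $T$ into color classes is refined (Theorem 4).

These statements remain true if the edge $T$ itself is deleted before extending. It follows that a balanced hypergraph with $n$ vertices and no edge of size less than two has at least

$$q^n\prod_E\left(1-q^{1-|E|}\right)$$

$q$-colorings without a monochromatic edge.

Several earlier results are close to these. Cameron and Edmonds [5] found a bicoloring in polynomial time. Conforti and Cornuéjols [7] showed that satisfiability of balanced formulas is decided by unit resolution, which is the forcing procedure used below. Neither describes the set of extendable colorings. Eliminating variables is known to preserve a weaker integrality property, cube-idealness [1]. The point of Theorem 2 is that balancedness itself survives when the remaining variables form an edge.

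For bipartite graphs, the counting inequality and the product bound are due to Csikvári and Lin [9]; see also Ferreira and Sokal [10]. We borrow their device of conditioning on all but two colors. In a graph one then exchanges the two colors on a component. That step is not available in a hypergraph, and we replace it by an induction on pairs of bicolorings. Grouping pairs by the set where they differ is the folding method of van den Berg and Gandolfi [4], iterated by Gandolfi [11].

## Background

A hypergraph $H=(X,\mathcal E)$ consists of a finite set $X$ and a finite family $\mathcal E$ of subsets of $X$. **Throughout, every edge has at least two vertices.** Repeated edges and isolated vertices are allowed. A partial hypergraph is obtained by deleting edges. For $W\subseteq X$, the subhypergraph $H_W$ has vertex set $W$, and its edges are the sets $E\cap W$ with at least two vertices.

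<u>Definition</u>: A <u>cycle</u> of length $l\ge2$ is a sequence $(x_1,E_1,\dots,x_l,E_l,x_1)$ of distinct vertices and distinct edges, each edge containing the two vertices next to it. $H$ is <u>balanced</u> if in every odd cycle some $E_i$ contains three of the $x_j$.

Partial hypergraphs and subhypergraphs of a balanced hypergraph are balanced.

<u>Theorem 1</u> (Berge [3]): $H$ is balanced if and only if $H_W$ has a bicoloring for every $W\subseteq X$.

Say that an edge $E$ <u>links</u> two distinct vertices $x,y$ in $W$ if $E\cap W=\{x,y\}$. A <u>closed walk in $W$</u> is a cyclic sequence of vertices, possibly with repetitions, in which consecutive vertices are linked in $W$.

<u>Lemma 1</u>: If $H$ is balanced and $W\subseteq X$, every closed walk in $W$ has even length.

<u>Proof</u>: The colors of a bicoloring of $H_W$ alternate along the walk. ∎

<u>Definition</u>: A set $T\subseteq X$ is a <u>marker</u> of $H$ if $H+T$, obtained by adding $T$ as an edge, is balanced. (If $|T|\le1$, nothing is added.) The vertices of $T$ are <u>terminals</u> and the other vertices are <u>inner</u>.

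A hypergraph with a marker is balanced. Every edge of a balanced hypergraph is a marker, and it remains one after it is deleted. If $T$ is a marker of $H$, then $T\cap W$ is a marker of every partial hypergraph of $H_W$.

Fix a marker $T$, and color some of the terminals red or blue. A <u>forcing step</u> chooses an edge $F$ with exactly one uncolored vertex $v$, where $v$ is inner and all other vertices of $F$ have the same color. It gives $v$ the opposite color. We write $F(v)=F$ and call the vertices of $F\setminus\{v\}$ its <u>inputs</u>. Terminals are never forced. A <u>conflict</u> is an edge whose vertices all have received the same color, and all of its vertices count as inputs. The edges $F(v)$ and the conflicts are called <u>active</u>.

<u>Lemma 2</u> (compare [7]): Color all terminals and make forcing steps until none is possible. If there is no conflict, the coloring extends to a bicoloring of $H$.

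<u>Proof</u>: Let $U$ be the set of uncolored vertices. An edge which does not yet have both colors has at least two vertices in $U$, since otherwise it is a conflict or allows a step. A bicoloring of $H_U$ therefore completes the coloring. ∎

<u>Definition</u>: Given a sequence of forcing steps, a <u>descent</u> is a sequence $(u_0,\dots,u_p)$ of colored vertices, $p\ge0$, in which $u_{i+1}$ is an input of $F(u_i)$ for each $i<p$.

Along a descent the colors alternate, and each vertex was colored earlier than the one before it. Only the last vertex can be a terminal, and every descent can be continued to a terminal.

For a conflict $G$, let $Y(G)$ be the set of vertices on descents starting in $G$. The steps at the inner vertices of $Y(G)$, taken in their original order, produce the conflict $G$ from the colors on $Y(G)\cap T$ alone.

## Shadows

In this section $T$ is a marker of $H$ and $k=|T|$.

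<u>Definition</u>: For $R\subseteq T$, let $H[R]$ consist of the edges which contain no vertex of $T\setminus R$. The set $R$ is <u>free</u> if $H[R]$ has a bicoloring with all of $R$ red, and <u>blocked</u> otherwise. The <u>shadow</u> of $H$ on $T$ is the hypergraph on $T$ whose edges are the minimal blocked sets.

Subsets of free sets are free. By Theorem 1, sets with at most one vertex are free. As an example, let $H$ have edges $\{a,b,u\}$, $\{u,v\}$, $\{v,c,d\}$, and let $T=\{a,b,c,d\}$. The only edge of the shadow is $T$.

Suppose we force from $R$ red, leaving the other terminals uncolored. Only edges of $H[R]$ are used, and every bicoloring of $H[R]$ with $R$ red agrees with the forced colors. Together with Lemma 2 applied to $H[R]$, this shows that $R$ is blocked if and only if a maximal sequence of steps produces a conflict.

For free $R$, let $K(R)$ be the partial coloring produced by a maximal sequence. It has two properties.

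(K1) If $v$ is an inner vertex of an edge $F$, and $K(R)$ gives one color to all of $F\setminus\{v\}$, then $K(R)$ gives $v$ the opposite color.

(K2) $K(R)$ does not depend on the sequence, and it extends $K(R')$ whenever $R'\subseteq R$.

Property (K1) holds because there is neither a further step nor a conflict. Property (K2) follows from (K1) by induction along a sequence of steps.

<u>Lemma 3</u>: In any sequence of forcing steps, from any partial coloring of $T$, let $P=(u_0,\dots,u_p)$ and $Q=(w_0,\dots,w_r)$ be descents starting at distinct inputs of an active edge $G$. Then

(i) $u_p\ne w_r$;

(ii) if $u_p$ and $w_r$ are terminals, they have the same color.

<u>Proof</u>: Choose a counterexample with $p+r$ minimum, and let $W$ be the set of vertices on $P$ or $Q$.

1) $G$ links $u_0$ and $w_0$ in $W$. If $G=F(v)$, then $v$ was colored after all of $W$. So in every case the vertices of $G\cap W$ are inputs of $G$. A third such vertex, say $u_j$ with $j\ge1$, would allow us to replace $P$ by $(u_j,\dots,u_p)$.

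2) For $i<p$, $F(u_i)$ links $u_i$ and $u_{i+1}$ in $W$. Suppose it contains a third vertex $y\in W$. Then $y$ is an input, so it was colored before $u_i$. If $y=u_j$, then $j>i+1$ and $P$ can be shortened. If $y=w_j$, then $(u_0,\dots,u_i,y)$ and $(w_0,\dots,w_j)$ violate (i), so minimality gives $i+1=p$ and $j=r$. Now $u_p$ and $w_r$ are distinct inputs of $F(u_i)$, and hence have the same color. Thus $P,Q$ was not a counterexample. The same argument applies to the edges along $Q$.

3) The inputs $u_0$ and $w_0$ have the same color. If $u_p=w_r$, then $p+r$ is even, and $P$, $Q$ and $G$ give a closed walk in $W$ of length $p+r+1$. Otherwise $u_p$ and $w_r$ are terminals of different colors. Then $p+r$ is odd, $T$ links $u_p$ and $w_r$ in $W$, and we obtain a closed walk of length $p+r+2$. Both cases contradict Lemma 1 for $H+T$. ∎

The next lemma says that an inner vertex has at most one minimal free set forcing it to a given color.

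<u>Lemma 4</u>: Let $R$ and $R'$ be free. If $K(R)$ and $K(R')$ give a vertex the same color, then $K(R\cap R')$ gives it that color.

<u>Proof</u>: Put $K_0=K(R\cap R')$. Choose sequences producing $K(R)$ and $K(R')$ which begin with the steps producing $K_0$. Let $B$ and $B'$ be the sets of vertices colored in $K(R)$ and $K(R')$, respectively, but not in $K_0$. We must show that no vertex of $B\cap B'$ has the same color in both.

The terminals of $B$ lie in $R\setminus R'$ and those of $B'$ lie in $R'\setminus R$, so $B\cap B'$ contains no terminal. By (K1) for $K_0$, the edge forcing an inner vertex of $B$ has an input in $B$. Hence from every vertex of $B$ there is a descent inside $B$ to a terminal. The same holds for $B'$.

Suppose some $v\in B\cap B'$ has the same color in both, and take the first such $v$ in the sequence for $R$. Consider descents $P=(u_0,\dots,u_p)$ inside $B$ for the first sequence and $Q=(w_0,\dots,w_r)$ inside $B'$ for the second. Require that $u_0=w_0=v$, that $p,r\ge1$, and that the ends $u_p,w_r$ are equal or are both terminals. Such pairs exist. Choose one with $p+r$ minimum, and let $W$ be its set of vertices.

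Suppose that, for some $i<p$, the edge $F(u_i)$ contains a vertex $y\in W$ other than $u_i$ and $u_{i+1}$. Then $y$ was colored before $u_i$ in the first sequence, so $y\ne v$. Also $y\in B$, since no vertex of $W$ is colored in $K_0$. If $y$ is on $P$, we can shorten $P$. If $y=w_j$, then $(u_0,\dots,u_i,y)$ and $(w_0,\dots,w_j)$ form another such pair, so $i+1=p$ and $j=r$. Then $w_r=y\ne u_p$, so $y$ is a terminal in $B\cap B'$, which is impossible. Consecutive vertices of $P$ are therefore linked in $W$. The same argument applies to $Q$.

If $u_p=w_r$, this vertex has different colors in $K(R)$ and $K(R')$ by the choice of $v$. So $p+r$ is odd, and $P$ and $Q$ form an odd closed walk in $W$. Otherwise the ends are distinct red terminals and $p+r$ is even. Then $P$, $Q$ and $T$ form an odd closed walk in $W$. Both cases contradict Lemma 1 for $H+T$. ∎

<u>Lemma 5</u>: For each edge $C$ of the shadow there is a set $\Gamma$ of edges of $H$, each labeled red or blue, with the following properties.

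(i) The incidence graph between $\Gamma$ and the vertices it covers is a tree.

(ii) The covered terminals are the vertices of $C$. Each lies in exactly one edge of $\Gamma$, and that edge is red.

(iii) Each covered inner vertex lies in exactly two edges of $\Gamma$, and they have different labels.

(iv) For an inner vertex $y$ of $F\in\Gamma$, let $L(y,F)$ be the set of terminals on the side of $F$ when $y$ is deleted from the tree. Then $L(y,F)$ is free, and $K(L(y,F))$ gives $y$ the color opposite to the label of $F$.

<u>Proof</u>: Force from $C$ red until there is a conflict $G$. Let $\Gamma$ consist of $G$ and the edges $F(u)$ for inner $u\in Y(G)$. Label each edge with the color of its inputs.

Every vertex of $Y(G)$ is an input of some edge of $\Gamma$. If it were an input of two, then two different descents from $G$ would end at it. They would first differ at two inputs of one active edge, contrary to Lemma 3(i). So the incidence graph is a tree with root $G$: the parent of a vertex is the edge of which it is an input, and the parent of $F(u)$ is $u$. The set $Y(G)\cap T$ is blocked and contained in $C$, so it equals $C$. This proves (i)–(iii).

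All leaves of the tree are terminals. Hence there are terminals on both sides of $y$, and $L(y,F)$ is a proper subset of $C$. It is therefore free.

We prove the rest of (iv) by induction on the size of the side containing $F$. Let $z\in F\setminus\{y\}$. If $z$ is a terminal, then $z\in L(y,F)$ and $F$ is red. If $z$ is inner, let $F'$ be its other edge. Then $L(z,F')\subseteq L(y,F)$, and by induction $K(L(z,F'))$ colors $z$ with the label of $F$. By (K2), $K(L(y,F))$ colors all of $F\setminus\{y\}$ with the label of $F$. Now apply (K1). ∎

<u>Theorem 2</u>: Let $T$ be a marker of $H$ and let $S$ be the shadow of $H$ on $T$.

(a) A red-blue coloring of $T$ extends to a bicoloring of $H$ if and only if it is a bicoloring of $S$.

(b) $S$ is balanced. More generally, let $H'$ be a hypergraph whose vertex set meets $X$ exactly in $T$. If $H\cup H'$ is balanced, so is $S\cup H'$.

(c) $S$ has at most $k^2/4$ edges.

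The hypothesis deserves a comment before the proof. It is not enough for $T$ to be contained in an edge. In the balanced hypergraph with edges $\{a,v\}$, $\{v,b\}$, $\{a,v,b\}$, only the two constant colorings of $\{a,b\}$ extend. No hypergraph on $\{a,b\}$ has just these as its bicolorings.

<u>Proof of Theorem 2</u>:

(a) A coloring with a monochromatic blocked set cannot extend. Conversely, suppose a coloring of $T$ does not extend. By Lemma 2, forcing produces a conflict $G$. By Lemma 3(ii), terminals reached by descents from distinct vertices of $G$ have the same color. Since $|G|\ge2$, all of $Y(G)\cap T$ has one color. This set produces the conflict by itself, so it is blocked and contains an edge of $S$.

(b) It suffices to prove the general statement, since $H'$ may have no edges. Suppose $S\cup H'$ has an odd cycle $(t_1,C_1,\dots,t_l,C_l,t_1)$ in which no $C_j$ contains three vertices of $Z=\{t_1,\dots,t_l\}$. Indices are taken modulo $l$.

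For each $C_j$ which is an edge of $S$, put $R_j=C_j\setminus Z$. Take a tree for $C_j$ as in Lemma 5, and in it the path

$$t_j=y_0,\ F_1,\ y_1,\ \dots,\ F_p,\ y_p=t_{j+1}.$$

The labels of the $F_i$ alternate, beginning and ending with red, so $p$ is odd. Lemma 5(iv) and (K2) give two facts.

1) For $0<i<p$, the vertex $y_i$ is red in one of $K(C_j\setminus\{t_j\})$ and $K(C_j\setminus\{t_{j+1}\})$, and blue in the other. Indeed, $L(y_i,F_i)$ omits $t_{j+1}$, and $L(y_i,F_{i+1})$ omits $t_j$. Both colorings extend $K(R_j)$, so $y_i$ is uncolored in $K(R_j)$.

2) Every vertex $z\in F_i\setminus\{y_{i-1},y_i\}$ is colored in $K(R_j)$. Indeed, either $z$ is a terminal in $R_j$, or $z$ is inner and $L(z,F')\subseteq R_j$ for its other edge $F'$.

Let $W$ consist of $Z$ and the vertices $y_i$ of all these paths. We claim that a vertex $z$ as in 2) is not in $W$. It is not in $Z$, being in $R_j$ or inner. Suppose it is an interior vertex of the path for $C_h$, where possibly $h=j$. By 1), one of the sets $R'=C_h\setminus\{t_h\}$ or $R'=C_h\setminus\{t_{h+1}\}$ is such that $K(R')$ and $K(R_j)$ give $z$ the same color. By Lemma 4, $z$ is colored in $K(R_j\cap R')$. But $R_j\cap R'\subseteq R_h$, since $R_j$ avoids $Z$. So $z$ is colored in $K(R_h)$, contrary to 1).

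Thus each $F_i$ links $y_{i-1}$ and $y_i$ in $W$. An edge $C_j$ of $H'$ contains no inner vertex of $H$, so it links $t_j$ and $t_{j+1}$ in $W$. We have joined an odd number of walks of odd length into a closed walk in $W$. This contradicts Lemma 1 for $H\cup H'$.

(c) This is a standard kind of count for matrices without triangles; compare Anstee [2]. In an edge $C$ of $S$, choose a pair $\{x,y\}$ which lies in as few edges of $S$ as possible. Suppose another edge $D$ contains this pair. No edge of $S$ contains another, so there is a vertex $z\in C\setminus D$. By the choice of the pair, some edge contains $x,z$ but not $y$, and some edge contains $y,z$ but not $x$. With $D$, these contradict Lemma 1 for $S$ and $W=\{x,y,z\}$.

So each edge of $S$ contains a pair lying in no other edge. Choose one such pair for each edge. If three chosen pairs formed a triangle, their edges would again contradict Lemma 1. By Mantel's theorem, a triangle-free graph on $k$ vertices has at most $k^2/4$ edges. ∎

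If $H$ is any balanced hypergraph, its whole vertex set $X$ is a marker, since the edge $X$ contains every vertex of every cycle. The shadow then consists of the minimal edges of $H$. Complete bipartite graphs thus show that (c) is best possible. The same observation, with Theorem 2, answers the first half of our question.

<u>Corollary 1</u>: Let $|T|\ge2$, and let $\mathcal P$ be a family of red-blue colorings of $T$. The following are equivalent.

(i) There is a balanced hypergraph with $T$ as an edge whose bicolorings, restricted to $T$, form $\mathcal P$.

(ii) $\mathcal P$ is the set of bicolorings of a balanced hypergraph on $T$ with at least one edge.

Now let $H_1$ and $H_2$ be balanced, and identify an edge of size $i$ in $H_1$ with one in $H_2$. Since colors can be exchanged in $H_2$, Carducci's coloring hypothesis holds for these edges exactly when the union of the two shadows has a bicoloring. For $i=4$ it can fail under every identification. Take the star $K_{1,3}$ and the 4-cycle, each with its vertex set added as an edge.

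We have not used Theorem 4 of [6], and its conclusion that the join is balanced does not hold as stated. The 1-join of $\{v,1\},\{v,2\},\{v,1,2\}$ with $\{w,a\},\{w,b\}$ at $v,w$ contains the edges $\{1,a\},\{2,a\},\{1,2,b\}$. These violate Lemma 1 on $\{1,2,a\}$.

The definition of the shadow involves all subsets of $T$, but Lemma 4 lets us avoid searching through them. Algorithm 1 keeps a set $M(v,c)\subseteq T$ for each vertex $v$ and color $c$. Write $\bar c$ for the other color. For $Y\subseteq X$, let $M(Y,c)$ be the union of the sets $M(z,c)$, $z\in Y$, provided they are all defined.

<u>Algorithm 1</u>:

```
Initialization: M(t,red) = {t} for t in T; all other entries undefined.
Repeat
    For each edge F, inner vertex y of F, and color c
        If U = M(F\{y},c) is defined and free, then
            (1) if M(y,c̄) is undefined, set M(y,c̄) = U;
            (2) otherwise set M(y,c̄) = M(y,c̄) ∩ U.
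    End for
Until a pass changes no entry
Output the minimal sets among those M(F,c), F an edge, which are defined.
```

<u>Justification for Algorithm 1</u>: Whenever $M(v,c)$ is defined, it is free and $K(M(v,c))$ gives $v$ the color $c$. This is true initially. Step (1) preserves it by (K1) and (K2), and step (2) by these and Lemma 4.

<u>Proposition 1</u>: Let $H$ have $n$ vertices, $m$ edges and a marker $T$ of size $k\ge1$. Algorithm 1 outputs the shadow in time $O(kn^3m^2)$.

<u>Proof</u>: A set $M(F,c)$ which is defined is blocked, since otherwise $F$ would be a conflict in $K(M(F,c))$.

Conversely, let $C$ be an edge of the shadow, with tree $\Gamma$. Suppose $F\in\Gamma$ has label $c$ and $y\in F$ is inner. At termination, $M(y,\bar c)$ is defined and contained in $L(y,F)$. This follows by the induction used for Lemma 5(iv): the set $M(F\setminus\{y\},c)$ is defined and lies in $L(y,F)$, so it is free and is used in the last pass. Hence, for any $G\in\Gamma$ with label $c$, the set $M(G,c)$ is defined and contained in $C$. Being blocked, it equals $C$.

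Each entry changes at most $k+1$ times, so there are $O(kn)$ passes. A pass tests $O(nm)$ sets for freeness, and forcing performs each test in time $O(nm)$. ∎

## Counting Extensions

For a marker $T$ of $H$ and $R\subseteq T$, let $N(R)$ be the number of bicolorings of $H$ whose set of red terminals is $R$. Exchanging the colors shows that $N(R)=N(T\setminus R)$.

<u>Theorem 3</u>: If $T$ is a marker of $H$, then for all $R,R'\subseteq T$,

(a) $N(R)\ge N(T)$;

(b) $N(R)\,N(R')\ge N(R\cup R')\,N(R\cap R')$.

<u>Proof</u>:

1) We first count pairs of bicolorings. Fix $D\subseteq X$ and a red-blue coloring $\alpha$ of $X\setminus D$. Consider pairs $(f,g)$ which equal $\alpha$ outside $D$ and differ at every vertex of $D$. Such a pair is determined by the restriction of $f$ to $D$.

If $\alpha$ has both colors on $E\setminus D$, then $E$ has both colors under $f$ and under $g$. For any other edge $E$, this happens if and only if $f$ has both colors on $E\cap D$. Call $(D,\alpha)$ admissible if every edge of this second kind has at least two vertices in $D$. In that case let $H^{D,\alpha}$ be the partial hypergraph of $H_D$ formed by these sets $E\cap D$. It has the marker $T\cap D$, and we write $N^{D,\alpha}$ for its counting function. Then

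$$N(R)N(R')=\sum N^{D,\alpha}(R\setminus R'),\qquad N(R\cup R')N(R\cap R')=\sum N^{D,\alpha}(T\cap D).\tag{$*$}$$

Both sums run over the same admissible pairs: those for which $T\cap D=R\,\triangle\,R'$ and the terminals colored red by $\alpha$ are the vertices of $R\cap R'$.

2) We prove (a) by induction on $|X|$. Put $a=N(R)$ and $b=N(T)$, and take $R'=T\setminus R$ in $(*)$. Subtracting gives

$$a^2-b^2=\sum\left(N^{D,\alpha}(R)-N^{D,\alpha}(T)\right),$$

summed over the admissible pairs with $D\supseteq T$. The terms with $D\ne X$ are nonnegative by induction. There is one term with $D=X$, and it equals $a-b$. Hence $a^2-b^2\ge a-b$.

Suppose $a<b$. Dividing by $a-b$ gives $a+b\le1$, so $a=0$ and $b=1$. But $b>0$ means that $T$ is free, so the shadow has no edges. By Theorem 2(a) every coloring of $T$ extends, contradicting $a=0$.

3) Applying (a) to each $H^{D,\alpha}$ compares the two sums in $(*)$ term by term. This proves (b). ∎

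We now allow more colors. Give each edge $E$ a positive integer demand $d(E)$. Call a map $X\to\{1,\dots,q\}$ <u>feasible</u> if every edge $E$ receives at least $d(E)$ different colors. For $\sigma:T\to\{1,\dots,q\}$, let $Z(\sigma)$ be the number of feasible maps extending $\sigma$.

<u>Theorem 4</u>: Let $T$ be a marker of $H$, let $q\ge2$, and let the demands be arbitrary. If the partition of $T$ into color classes of $\sigma'$ refines that of $\sigma$, then $Z(\sigma')\ge Z(\sigma)$.

<u>Proof</u>: Permuting the colors does not change $Z$, and a refinement can be made by splitting one class at a time. So assume that $\sigma$ does not use color 2, and that $\sigma'$ changes part of color class 1 to color 2.

Group the extensions according to the set $U$ of vertices with color 1 or 2 and the coloring $\beta$ of $X\setminus U$. For both $\sigma$ and $\sigma'$, the relevant pairs $(U,\beta)$ are those with $U\cap T=\sigma^{-1}(1)$ and $\beta=\sigma$ on $T\setminus U$.

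Fix such a pair. The demand of an edge $E$ is now met by every coloring of $U$ with 1 and 2, or by none, or by exactly those which have both colors on $E\cap U$, where $|E\cap U|\ge2$. If some demand is met by none, both counts are zero. Otherwise we are counting bicolorings of a partial hypergraph of $H_U$, with marker $T\cap U$. Since $\sigma$ is constant on this marker, Theorem 3(a) shows that $\sigma'$ has at least as many extensions as $\sigma$. Sum over $(U,\beta)$. ∎

The first consequence is that nothing like the shadow arises with three or more colors.

<u>Corollary 2</u>: Let $T$ be a marker of $H$ and let $q\ge3$. A $q$-coloring of $T$ extends to a $q$-coloring of $H$ without monochromatic edges if and only if no edge contained in $T$ is monochromatic.

<u>Proof</u>: Delete the edges contained in $T$, and give the others demand 2. Color $T$ with 1, and bicolor $H_{X\setminus T}$ with 2 and 3. This map is feasible, so the constant coloring of $T$ extends. By Theorem 4, so does every coloring of $T$. ∎

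The second is a counting form of Berge's theorem. Call an edge <u>rainbow</u> if its vertices have distinct colors.

<u>Corollary 3</u>: Let $H$ be a balanced hypergraph with $n$ vertices, and let $q\ge2$. Split its edges into families $\mathcal E_1$ and $\mathcal E_2$, where $|E|\le q$ for $E\in\mathcal E_2$. The number of $q$-colorings in which no edge of $\mathcal E_1$ is monochromatic and every edge of $\mathcal E_2$ is rainbow is at least

$$q^n\prod_{E\in\mathcal E_1}\left(1-q^{1-|E|}\right)\prod_{E\in\mathcal E_2}\frac{q(q-1)\cdots(q-|E|+1)}{q^{|E|}}.$$

<u>Proof</u>: Use demand 2 on $\mathcal E_1$ and demand $|E|$ on $\mathcal E_2$. Start with all $q^n$ colorings and add the edges one at a time. The next edge $T$ is a marker of the hypergraph formed by the earlier edges.

By Theorem 4, the $q$ constant colorings of $T$ have the fewest extensions among all $q^{|T|}$ colorings of $T$. So if $T\in\mathcal E_1$, adding it removes at most a fraction $q^{1-|T|}$ of the feasible maps. If $T\in\mathcal E_2$, its rainbow colorings have the most extensions, so adding it keeps at least a fraction $q(q-1)\cdots(q-|T|+1)/q^{|T|}$. ∎

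Equality holds when $H$ has no cycle. The edges can then be ordered so that each meets the union of the earlier ones in at most one vertex, and $Z$ is constant at every stage.

The bound also characterizes balancedness, for each fixed $q\ge2$ and with $\mathcal E_2$ empty. If $H$ is not balanced, some partial hypergraph of a subhypergraph is a graph cycle of odd length $l$. This cycle has $(q-1)^l-(q-1)$ proper colorings, while the bound is $(q-1)^l$.

Two known results are special cases. When $H$ is a bipartite graph, Corollary 3 is the bound of Csikvári and Lin [9]. Next let $G$ be a $q$-regular bipartite graph on $2s$ vertices, $q\ge2$. Take the edges of $G$ as the vertices of $H$, and the stars of $G$ as the edges of $H$. Then $H$ has no odd cycle. Putting every star in $\mathcal E_2$ shows that $G$ has at least $(q!^2/q^q)^s$ proper $q$-edge-colorings. Schrijver [12] obtained this from his inequality for permanents. For $G=K_{q,q}$ it is the classical lower bound $q!^{2q}/q^{q^2}$ on the number of Latin squares.

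## Conclusion

As far as the bicolorings of one edge are concerned, the rest of a balanced hypergraph can be replaced by a small balanced hypergraph on that edge. By Theorem 2(b), the replacement can also be made on one side of an edge which separates a larger balanced hypergraph, and the result is still balanced. The shadow can forget odd cycles, so this is not a test for balancedness. Polynomial recognition is due to Conforti, Cornuéjols and Rao [8].

Two questions are left open. The first concerns a set of $k$ vertices which is not a marker. Its extendable colorings need not be the bicolorings of any hypergraph on those vertices. It may still be possible to reproduce them with a balanced hypergraph having only polynomially many additional vertices, in terms of $k$.

The second concerns intermediate demands. Theorem 4 holds for all demands, but Corollary 3 uses only the two extremes, $2$ and $|E|$. We do not know whether the corresponding product bound holds when every edge must receive $\min(q,|E|)$ colors.
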